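# Region-Level Transfer under Dynamics Shift: Stitching, Star Numbers, and the Price of Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

A model fitted in a source environment is usually accurate in some parts of the target and wrong in others, and the learner does not know which. We determine the regret of finding out. Each source comes with a family of candidate regions. The target is an arbitrary MDP, with no realizability, completeness, coverage, or bias-bound assumption. Our algorithm competes with every policy, and charges each pair that policy visits only the error of the best source on the best region containing the pair. The remaining regret over $T$ episodes of length $H$ is $\widetilde O(H\sqrt{\mathfrak sT}+H^2\mathfrak s^2)$, where $\mathfrak s$ is the total star number of the families. The number of regions enters only through logarithms, and the number of states does not enter. A lower bound that holds for every choice of families matches the leading term. A second algorithm also learns the target locally. Its regret is a visitation-weighted sum over regions of the smaller of the local shift and a local online cost, plus an overhead that we show to be necessary up to logarithms.

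## 1 Introduction

A simulator is seldom right or wrong as a whole. It may describe slow motion well and collisions badly, and a second simulator may have the opposite defect. An uncertainty score may rank its predictions correctly without saying where they become unusable. A learner should be able to trust different sources in different places, and to learn from the target where all of them fail.

Anonymous (2026) analyze hybrid reinforcement learning under dynamics shift through policy-dependent transfer moduli. Their master chooses among entire learners by comparing returns, so it obtains the smaller of two aggregate costs. Their Remark 12 asks for the minimum inside the sum: a per-episode regret of order $\sum_i p_i^{\pi^\star}\min\{\mathit{shift}_i,\mathit{online}_i\}$, where $p_i^{\pi^\star}$ is the probability that the target-optimal policy visits region $i$. Their Proposition 33 charges each pair its best source, but it is informative only when the sources are mutually consistent.

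We answer the region-level question, allowing the regions to be unknown and the sources to contradict each other. Our algorithms keep a weight for each claim of the form "this source is accurate on this region". A claim loses weight when an observed transition falls short of its prediction, and gains weight when the planner underuses it. The main observation is that the total weight of underused claims is bounded by a star number. This replaces both coverage and the eluder dimension in the analysis.

Our contributions are as follows.

1. *Stitching over unknown regions.* The regret against any policy is at most a local transfer modulus along that policy plus $\widetilde O(H\sqrt{\mathfrak sT}+H^2\mathfrak s^2)$ (Theorem 1). No term depends on the shift along the learner's own policies.
2. *Region-level adaptation.* A local master combines sources with arbitrary finite model classes and attains the sum of regional minima, with an explicit overhead (Theorem 3 and Corollary 4).
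3. *Limits.* The term $H\sqrt{\mathfrak sT}$ is necessary for every choice of families. The overhead of adaptation is also necessary, so the requested bound cannot hold without it (Theorem 5 and Corollary 6).

**Related work.** Transfer moduli are due to Hanneke & Kpotufe (2024). Cheung & Lyu (2024) and Qu et al. (2025) show that shifted data cannot improve worst-case performance without information about the shift. Positive results are known for tabular targets (Wu et al., 2026), linear mixtures (Modi et al., 2020; Zhang & Sinclair, 2026), and models with few wrong pairs (Jiang, 2018). Golowich & Moitra (2022) trade robustness against the benefit of untrusted tabular value predictions. Offline pessimism pays only for errors along the comparator, but it needs a valid error bound as input (Yu et al., 2020; Jin et al., 2021).

The closest general framework is that of Appel & Kosoy (2025), who learn with partial models through a betting market. Their bounds scale with the entropy of the hypothesis class, and their MDP guarantee is tabular. In our problem a hypothesis would be a union of regions, whose entropy can be of order $\mathfrak s$ times that of one region. We weight single regions and avoid this factor.

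The star number comes from active learning (Hanneke & Yang, 2015). Foster et al. (2021a;b) use scale-sensitive versions in realizable decision-making, and Li et al. (2022) compare it with the eluder dimension of Russo & Van Roy (2013). Our counting lemmas are analogues of the independence-number bound for feedback graphs (Alon et al., 2015). In RL with feedback graphs, the optimistic regret bounds of Dann et al. (2020) use the larger acyclic-subgraph number. Raising the weights of overruled experts appears in Chase & Mehalel (2024), and subsidized bidding by hypotheses appears in Oesterheld et al. (2023). We also use the total-variance argument of Azar et al. (2017) and the lower-bound argument of Lattimore (2015). To our knowledge, the minimax regret of transfer over unknown regions has not been characterized before.

## 2 Learning from Partly Correct Sources

**Data and objective.** The target has finite state and action spaces $\mathcal S$ and $\mathcal A$, horizon $H\ge2$, a fixed initial state $s_1$, and known rewards $r_h\in[0,1]$. A random initial state can be treated as the first transition. The kernels $P_h$ are unknown and arbitrary. We write $x=(s,a)$ and $Pv(x)=\sum_{s'}P(s'|x)v(s')$. Total variation is normalized so that $|Pv-P'v|\le\|P-P'\|_{\rm TV}$ for $v\in[0,1]^{\mathcal S}$.

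The learner plays $T\ge2$ episodes with returns $R_1,\dots,R_T$. Its regret against a policy $\pi$ of target value $V^\pi$ is
$$\mathrm{Reg}_T(\pi)=TV^\pi-\sum_{t=1}^TR_t .$$
This has the same expectation as the pseudo-regret. Throughout, $K=\lceil\log_2T\rceil$ and $\delta\in(0,1)$.

**Sources and regions.** A source $j$ consists of a stage $h_j<H$, a kernel $P^j$, and a nonempty family $\mathcal G_j$ of nonempty sets of pairs, called regions. A simulator of the whole episode contributes one source per stage. The kernels and families may be computed from offline data in any way before target interaction begins. Let $N=\sum_j|\mathcal G_j|$.

### 2.1 What a family of regions controls

**Definition 1 (Local transfer modulus).** *With $\min\emptyset=1$, let*
$$\Delta_h(x)=\min_{j:\,h_j=h}\ \min_{G\in\mathcal G_j:\,x\in G}\ \max_{x'\in G}\|P^j(\cdot|x')-P_h(\cdot|x')\|_{\rm TV},\qquad \Gamma(\pi)=H\,\mathbb E_\pi\sum_{h<H}\Delta_h(x_h),$$
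*where the expectation is over target trajectories of $\pi$.*

The modulus includes both estimation error and dynamics shift. The learner does not know it.

**Definition 2 (Star number).** *The star number $\mathfrak s(\mathcal G)$ is the largest $m$ for which there are regions $G_1,\dots,G_m\in\mathcal G$ and pairs $x_1,\dots,x_m$ with $x_k\in G_l$ exactly when $k=l$. We write $\mathfrak s=\sum_j\mathfrak s(\mathcal G_j)$.*

A partition into $m$ cells has star number $m$. A nested family has star number one, whatever its size. For example, let $\mathcal G_j$ consist of the sublevel sets of an uncertainty score $\omega_j$, and define
$$\varphi_j(z)=\max\big\{\|P^j(\cdot|x)-P_{h_j}(\cdot|x)\|_{\rm TV}:\ \omega_j(x)\le z\big\}.$$
Then $\varphi_j$ is the smallest monotone function that turns the score into a valid target error bound, and
$$\Delta_h(x)=\min_{j:\,h_j=h}\varphi_j(\omega_j(x)).\tag{1}$$

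## 3 Stitching Sources over Unknown Regions

A *claim* is a triple $c=(j,b,G)$ with $b\in\{2^{-1},\dots,2^{-K}\}$ and $G\in\mathcal G_j$. It is *valid* if $\|P^j(\cdot|x)-P_{h_j}(\cdot|x)\|_{\rm TV}\le b$ for all $x\in G$. The claims sharing $(j,b)$ form a *library* $\ell$ at stage $h_j$.

Each claim has a weight $W(c)>0$. Let $W_\ell(x)$ be the total weight of the claims in $\ell$ whose region contains $x$. For a continuation $v\in[0,1]^{\mathcal S}$, the library's *bid* is
$$A_\ell(x,v)=P^jv(x)-2b-\frac{4\operatorname{Var}_{P^j(\cdot|x)}(v)}{W_\ell(x)}\quad\text{if }W_\ell(x)\ge8H,\qquad A_\ell(x,v)=0\quad\text{otherwise}.\tag{2}$$
The critic uses the highest bid. With $V_{H+1}=0$, $v_h=V_h/H$, and $\max\emptyset=0$,
$$Q_h(x)=r_h(x)+\operatorname{clip}_{[0,H-h]}\Big(H\max_{\ell\text{ at stage }h}A_\ell(x,v_{h+1})\Big),\qquad V_h(s)=\max_aQ_h(s,a).\tag{3}$$
The *shortfall* of a claim $c\in\ell$ with region $G$ measures how weakly the library supports that region:
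$$\beta(c)=\Big(\max_{x\in G}\min\{1,\,8H/W_\ell(x)\}-1/T\Big)_+ .$$
The parameters are
$$\iota=\log\frac{6HT^2N^2K^2}{\delta},\qquad \varepsilon=H\sqrt{\frac{K^3\mathfrak s\iota}{T}},\qquad \bar n=4K\mathfrak s\iota+\frac{17\iota}{\varepsilon},\qquad B=H+64H^2K^2\mathfrak s(\bar n+1).$$

**Algorithm 1: Stitching by Weighted Claims.** Initialize $u=d=H$. Repeat the following phase, stopping as soon as $T$ episodes have been played.

1. Set every weight to $1/(NK)$ and set the goal $g=u-d$.
2. While the phase has fewer than $\lceil2B/d\rceil$ episodes and at most $\bar n$ boosts, compute the critic (3) and do one of the following.
   - If $V_1(s_1)<g$, *boost*: simultaneously multiply every $W(c)$ by $1+\beta(c)$. This uses no episode.
   - Otherwise, play one episode greedily for $Q$. At each stage $h$ where the highest bid $A=A_\ell(x_h,v_{h+1})$ is positive, multiply the weights of the claims in $\ell$ that contain $x_h$ by $F=1+(v_{h+1}(s_{h+1})-A)/W_\ell(x_h)$. Ties are broken by a fixed rule.
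3. If there were more than $\bar n$ boosts, the phase is *abandoned*: set $u\leftarrow g$ and $d\leftarrow2d$. Otherwise it is *completed*: set $d\leftarrow d/2$.

**Theorem 1 (Stitching guarantee).** *There is a universal constant $C$ such that, for every target and every collection of sources, Algorithm 1 satisfies with probability at least $1-\delta$, simultaneously for all policies $\pi$,*
$$\mathrm{Reg}_T(\pi)\le8T\,\Gamma(\pi)+C\Big(H\sqrt{K^3\,\mathfrak s\,T\,\iota}+H^2K^4\mathfrak s^2\iota\Big).\tag{4}$$

**Reading the bound.** The comparator may use a different source and region at every pair. Sources may be arbitrarily misleading outside the regions it uses, and all the regret they cause is contained in the second term.

For $J$ simulators with uncertainty scores, $\mathfrak s\le HJ$. By (1), the first term is then, up to a constant, the guarantee of offline pessimism with optimally calibrated scores and the best simulator at every pair. Not knowing the calibration costs $\widetilde O(\sqrt{H^3JT}+H^4J^2)$, in a target that may be far too large to learn. The proof is in Appendix A.

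## 4 Region-Level Adaptation with Target Learning

### 4.1 A local master

Where every source is wrong, Theorem 1 pays for the shift. To learn the target there, we enlarge the notion of a claim.

A claim $c$ at stage $h<H$ now assigns a nonempty closed interval $I_c(x,v)\subseteq[0,1]$ to each pair $x$ and each $v\in[0,1]^{\mathcal S}$. It is valid if $P_hv(x)\in I_c(x,v)$ for all $x$ and $v$. Its width is $w_c(x)=\sup_v|I_c(x,v)|$. A library is a finite set of claims at one stage. We use two kinds.

- The source claim $(j,b,G)$ has interval $[P^jv(x)-b,\,P^jv(x)+b]\cap[0,1]$ on $G$ and $[0,1]$ elsewhere.
- A finite class $\mathcal M$ of kernels on a region $X$ gives one claim per $M\in\mathcal M$, with interval $\{Mv(x)\}$ on $X$ and $[0,1]$ elsewhere.

**Definition 3 (Star number of a library).** *For $\epsilon\in\{2^{-1},\dots,2^{-K}\}$, an $\epsilon$-star consists of a continuation $v$, distinct claims $c_1,\dots,c_m$, pairs $x_k$, and levels $y_k\in[0,1]$ such that, for every $k$,*
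$$d_k:=\min I_{c_k}(x_k,v)-y_k\in(\epsilon,2\epsilon],\qquad\sum_{l\ne k}\operatorname{dist}\big(y_k,I_{c_l}(x_k,v)\big)^2\le d_k^2/2 .$$
*The star number $\mathfrak s(\mathcal C)$ is the largest size of a star in $\mathcal C$, or one if there is none.*

**Lemma 2.** *A source library has star number at most $\mathfrak s(\mathcal G_j)$. A class $\mathcal M$ has star number at most $512\,d_E+34$, where $d_E$ is the largest, over $v$, eluder dimension of $\{x\mapsto Mv(x):M\in\mathcal M\}$ at scale $1/(4T)$.*

Let $\mathcal C_1,\dots,\mathcal C_\kappa$ be libraries. The user assigns each a *toll* $\tau_i\in(0,H]$, which will be the comparator's charge per use of that library. Put
$$\iota_i=\log(24\kappa|\mathcal C_i|^3T^2/\delta),\qquad \eta_i=\min\{1,\,2H\iota_i/(\tau_iT)\}.$$

**Algorithm 2: Local Master.** Initialize $W(c)=1/|\mathcal C_i|$ for $c\in\mathcal C_i$. In each episode, do the following.

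1. Compute the critic (3) with the bids
$$A_i(x,v)=\min_{y\in[0,1]}\Big\{y+\sum_{c\in\mathcal C_i}W(c)\operatorname{dist}\big(y,I_c(x,v)\big)^2\Big\}.\tag{5}$$
2. For each $c\in\mathcal C_i$ at stage $h$, set $\beta(c)=\big(\max_x[\min I_c(x,v_{h+1})-A_i(x,v_{h+1})]-1/T\big)_+$.
3. Play greedily. At each stage $h$, *test* one library with the highest bid at $x_h$, chosen by a fixed rule. Let $y$ be its minimizer in (5). For each of its claims, let $p_c$ be the projection of $y$ onto $I_c(x_h,v_{h+1})$, and set $z_c=(p_c-y)(p_c-v_{h+1}(s_{h+1}))$. Set $z_c=0$ in untested libraries.
4. Update $W(c)\leftarrow W(c)\,(1+\eta_i\beta(c))/(1+z_c/4)$ for every $i$ and $c\in\mathcal C_i$.

**Theorem 3 (Local oracle inequality).** *Let $m_h(x)$ be the smaller of $H$ and the minimum of $Hw_c(x)+\tau_i$ over the valid claims $c\in\mathcal C_i$ at stage $h$. With probability at least $1-\delta$, Algorithm 2 satisfies, simultaneously for all $\pi$,*
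$$\mathrm{Reg}_T(\pi)\le T\,\mathbb E_\pi\sum_{h<H}m_h(x_h)+360H^2K\sum_{i=1}^\kappa\frac{\mathfrak s(\mathcal C_i)\,\iota_i}{\tau_i}+H^2 .\tag{6}$$

### 4.2 The sum of regional minima

Partition the pairs of each stage $h<H$ into regions $X_i$. Let $p_i^\pi$ be the target probability that $\pi$ visits $X_i$, and let $\mathit{shift}_i=\max_{x\in X_i}\Delta_h(x)$. If the cells of the partition are among the sources' regions, then $\mathit{shift}_i$ is at most the error of the best source on $X_i$.

**Corollary 4 (Region-level adaptation).** *Let $\mathcal M_i$ be a finite class containing the target kernel on $X_i$, and choose any $\tau_i\in(0,H]$. With probability at least $1-\delta$, an instance of Algorithm 2 satisfies, for all $\pi$,*
$$\mathrm{Reg}_T(\pi)\le T\sum_ip_i^\pi\min\{4H\,\mathit{shift}_i,\ \tau_i\}+\widetilde O\Big(\sum_i\frac{H^2\,\mathfrak s(\mathcal M_i)\log(2|\mathcal M_i|)}{\tau_i}+\sqrt{H^3\mathfrak sT}\Big).\tag{7}$$
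*If some $\mathcal M_i$ misses the target, the bound holds with $\tau_i$ removed from the $i$th minimum. Here $\widetilde O$ hides logarithms of $T$, $N$, $1/\delta$, and the number of cells.*

**Reading the bound.** The natural per-visit cost of learning region $i$ is $\mathit{online}_i=H\sqrt{\mathfrak s(\mathcal M_i)\log(2|\mathcal M_i|)/T}$. Choosing $\tau_i=\Lambda\,\mathit{online}_i$, when this is at most $H$, gives
$$T\sum_ip_i^\pi\min\{4H\,\mathit{shift}_i,\ \Lambda\,\mathit{online}_i\}+\widetilde O\Big(\frac T\Lambda\sum_i\mathit{online}_i+\sqrt{H^3\mathfrak sT}\Big).$$
A region that is unshifted, or that the comparator avoids, costs a $1/\Lambda$ fraction of its online regret. A shifted region on the comparator's route costs at most about $\Lambda$ times that regret. Corollary 6 shows that this exchange is forced.

With no sources and one realizable class per stage, Theorem 3 gives regret $\widetilde O(H^2\sqrt{T\max_i\mathfrak s(\mathcal M_i)\log(2|\mathcal M_i|)})$. This has the form of the bound of Ayoub et al. (2020), with the star number in place of the eluder dimension. The proofs are in Appendix B.

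## 5 Lower Bounds

Let $L=\lfloor H/2\rfloor$. Take any families $\mathcal G_j$ on disjoint ground sets $X_j$, and any stages $h_j\le H-L$. Fix a largest star $(G_{j,k},x_{j,k})_k$ in each family, and fix numbers $\tau_j\in(0,L/32]$. Put $\epsilon_j=8\tau_j/L$.

The learner starts in a waiting state. There are two absorbing states, *win* and *lose*, and the only reward is 1 in *win* at each of the last $L$ stages. At stage $h_j$, the elements of $X_j$ are actions in the waiting state that lead to *win* or *lose*. At other stages they lead to *lose*. One further action continues waiting, except at stage $H-L$, where it wins with probability $1/2$.

In the target $M_0$, each $x_{j,k}$ wins with probability $1/2-\epsilon_j$, and the other elements of $X_j$ lose. The target $M_{j,k}$ differs from $M_0$ only in that $x_{j,k}$ wins with probability $1/2+\epsilon_j$. In this section, regret is measured against a target-optimal policy $\pi^\star$.

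**Theorem 5 (General lower bound).** *If an algorithm has expected regret at most $T\tau_j$ on every $M_{j,k}$, then its expected regret on $M_0$ is at least*
$$\sum_j\mathfrak s(\mathcal G_j)\min\Big\{T\tau_j,\ \frac{L^2}{256\,\tau_j}\Big\}.$$

The construction can be used with two different sources.

First, let every star action win with probability $1/2+\epsilon_j$ in the source. In $M_{j,k}$ this source is exact on $G_{j,k}$, which contains the optimal action. Add one region per stage for the waiting and absorbing transitions, which are the same in all targets. This raises $\mathfrak s$ by less than $H$ and makes $\Gamma(\pi^\star)=0$ in every target.

Second, let the source be $M_0$ itself, and let the local class on $X_j$ consist of $M_0$ and the $M_{j,k}$. This class has star number at most $\mathfrak s(\mathcal G_j)+1$. The sum of regional minima is zero on $M_0$, and on $M_{j,k}$ it is at most the toll of region $j$.

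**Corollary 6.** *(i) For a suitable common value of the $\tau_j$, every algorithm has expected regret at least $\frac L{32}\min\{T,\sqrt{T\sum_j\mathfrak s(\mathcal G_j)}\}$ on one of these targets.*

*(ii) Let $\tau_j\le L/64$, and build the targets with $2\tau_j$ in place of $\tau_j$. Suppose an algorithm has expected regret at most $B_0$ on $M_0$ and at most $B_0+T\tau_j$ on every $M_{j,k}$, where $B_0\le T\min_j\tau_j$. Then $B_0\ge\sum_jL^2\mathfrak s(\mathcal G_j)/(512\tau_j)$.*

**Reading the bound.** Suppose each stage in the first half of the episode has a family, and $T\ge H^2\mathfrak s^3$. Then part (i) and Theorem 1 show that the minimax regret under $\Gamma(\pi^\star)=0$ is $\widetilde\Theta(H\sqrt{\mathfrak sT})$, whatever the families are. Part (ii) matches the overhead in (6) and (7) region by region, including the power of $H$, up to the factors $K\iota_i$.

**Remark 1 (Returns do not suffice).** Consider a two-action lock in which one hidden action survives at each of the first $H-L$ stages, and survival pays $L$. The source predicts that both actions survive, and the regions are single pairs. Then $\mathfrak s\le2H$ and $\Gamma(\pi^\star)=0$. Suppose a learner selects a policy for each episode and observes only its return. Against a uniformly random key, it succeeds within $t$ episodes with probability at most $t2^{-L}$. Its expected regret is therefore at least $\frac L2\min\{T,2^{L-1}\}$.

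**Remark 2 (Optimism does not suffice).** Take $n$ actions whose source winning probabilities increase from $1/2$, and let the regions be the prefixes, so that the star number is one. In the target, the first action is unchanged and the others lose. A learner that always plays the most promising action in an unrefuted region refutes at most one region per episode. Its expected regret is at least $\frac L2\min\{T,n-1\}$.

## 6 Conclusion

The star number of the candidate regions determines how hard it is to use partly correct sources in an arbitrary target. The shift is paid only on regions the comparator uses, and local learning can replace that payment at a price we identify up to logarithms.

The results have limits. They use predictions of transitions or backups, and are not proved under Bellman completeness alone. The local modulus takes a maximum within a region, so it is not comparable in general with the averaged moduli of Anonymous (2026). If every pair is its own region, Theorem 1 is no better than tabular learning from scratch. Finally, the algorithms plan and maximize over all pairs, so the guarantees for large state spaces are statistical.

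## References

N. Alon, N. Cesa-Bianchi, O. Dekel, and T. Koren. Online learning with feedback graphs: Beyond bandits. *COLT*, 2015.

Anonymous. Hybrid reinforcement learning under dynamics shift: Policy optimization, certification, and adaptation. Submitted to ICLR 2027, 2026.

A. Appel and V. Kosoy. Regret bounds for robust online decision making. arXiv:2504.06820, 2025.

A. Ayoub, Z. Jia, C. Szepesvári, M. Wang, and L. Yang. Model-based reinforcement learning with value-targeted regression. *ICML*, 2020.

M. G. Azar, I. Osband, and R. Munos. Minimax regret bounds for reinforcement learning. *ICML*, 2017.

Z. Chase and I. Mehalel. Deterministic apple tasting. arXiv preprint, 2024.

W. C. Cheung and L. Lyu. Leveraging (biased) information: Multi-armed bandits with offline data. *ICML*, 2024.

C. Dann, Y. Mansour, M. Mohri, A. Sekhari, and K. Sridharan. Reinforcement learning with feedback graphs. *NeurIPS*, 2020.

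D. J. Foster, S. M. Kakade, J. Qian, and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021a.

D. J. Foster, A. Rakhlin, D. Simchi-Levi, and Y. Xu. Instance-dependent complexity of contextual bandits and reinforcement learning: A disagreement-based perspective. *COLT*, 2021b.

N. Golowich and A. Moitra. Can Q-learning be improved with advice? *COLT*, 2022.

S. Hanneke and S. Kpotufe. Adaptive sample aggregation in transfer learning. arXiv:2408.16189, 2024.

S. Hanneke and L. Yang. Minimax analysis of active learning. *JMLR*, 16, 2015.

N. Jiang. PAC reinforcement learning with an imperfect model. *AAAI*, 2018.

Y. Jin, Z. Yang, and Z. Wang. Is pessimism provably efficient for offline RL? *ICML*, 2021.

T. Lattimore. The Pareto regret frontier for bandits. *NeurIPS*, 2015.

G. Li, P. Kamath, D. J. Foster, and N. Srebro. Understanding the eluder dimension. *NeurIPS*, 2022.

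A. Modi, N. Jiang, A. Tewari, and S. Singh. Sample complexity of reinforcement learning using linearly combined model ensembles. *AISTATS*, 2020.

C. Oesterheld, A. Demski, and V. Conitzer. A theory of bounded inductive rationality. *TARK*, 2023.

C. Qu, L. Shi, K. Panaganti, P. You, and A. Wierman. Hybrid transfer reinforcement learning: Provable sample efficiency from shifted-dynamics data. *AISTATS*, 2025.

D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*, 2013.

Z. Wu, R. Zheng, J. Zuo, Z. Xu, and F. Kong. A unified algorithmic framework for hybrid reinforcement learning in tabular MDPs with shifted transition dynamics. arXiv:2607.25207, 2026.

T. Yu, G. Thomas, L. Yu, S. Ermon, J. Zou, S. Levine, C. Finn, and T. Ma. MOPO: Model-based offline policy optimization. *NeurIPS*, 2020.

Z. Zhang and S. R. Sinclair. Offline-online reinforcement learning for linear mixture MDPs. arXiv:2604.11994, 2026.

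## Organization of the Appendix

Appendix A proves Theorem 1, Appendix B the results of Section 4, and Appendix C the lower bounds. We use Ville's inequality: a nonnegative supermartingale that starts at one ever reaches $a$ with probability at most $1/a$. We also use the identity, valid along every greedy trajectory,
$$V_1(s_1)-R_t=\sum_{h=1}^H\big[Q_h(x_h)-r_h(x_h)-V_{h+1}(s_{h+1})\big].\tag{8}$$

## A Stitching over Unknown Regions

We may assume $B\le HT$, since otherwise (4) is trivial for large $C$.

### A.1 Accounting within a phase

**Lemma 7 (Weakly supported regions are light).** *In a library $\ell$ of source $j$, the claims whose region contains a pair with $W_\ell(x)\le z$ have total weight at most $4z\,\mathfrak s(\mathcal G_j)$. Consequently, a boost increases the total weight by at most $64HK^2\mathfrak s$.*

*Proof.* For each such claim $c$, choose such a pair $x_c$. Then $W(c)\le W_\ell(x_c)\le z$. Keep each of these claims independently with probability $W(c)/(2z)$. Call a kept claim $c$ good if no other kept claim contains $x_c$.

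By a union bound, a kept claim is good with probability at least $1-W_\ell(x_c)/(2z)\ge1/2$. The good claims form a star. Taking expectations gives $\sum_cW(c)/(4z)\le\mathfrak s(\mathcal G_j)$.

If $\beta(c)>0$, then $\beta(c)+1/T\in(2^{-k},2^{1-k}]$ for some $k\in\{1,\dots,K\}$, and the region of $c$ contains a pair with $W_\ell(x)<8H2^k$. Each $k$ therefore contributes at most $2^{1-k}\cdot32H2^k\mathfrak s(\mathcal G_j)=64H\mathfrak s(\mathcal G_j)$ to $\sum_{c\in\ell}W(c)\beta(c)$. Sum over $k$ and over the $K$ libraries of each source. □

**Lemma 8 (Every phase meets its goal).** *In every phase, $\sum_t(g-R_t)\le B$, and the total weight never exceeds $2HT$.*

*Proof.* An update at stage $h$ changes the total weight by exactly $v_{h+1}(s_{h+1})-A$. The corresponding summand in (8) is at most $H(A-v_{h+1}(s_{h+1}))$. At stages with no update the summand is nonpositive. Episodes are played only when $V_1(s_1)\ge g$, so $g-R_t$ is at most $H$ times the decrease in total weight during episode $t$.

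The total weight starts at one and stays positive. By Lemma 7, boosts add at most $B/H-1$ to it. This proves the first statement. Each episode adds at most $H$, so the total weight is at most $B/H+HT\le2HT$. □

Since $V_1\ge0$, a phase can be abandoned only if $g>0$, which requires $d\le H/2$. Hence $d\le H$ always, and there are no more abandoned phases than completed ones. Each completed phase uses an episode, so there are at most $2T+1\le3T$ phases.

**Lemma 9 (Valid claims need few boosts).** *With probability at least $1-\delta$, in every phase and for every valid claim $c$, the sum of $\beta(c)$ over the boosts is at most $2\iota$.*

*Proof.* Consider an update of a valid claim $(j,b,G)$ at $x\in G$, and condition on the past. Write $W=W_\ell(x)\ge8$, $v=v_{h+1}$, $\xi=v(s_{h+1})-A$, and $\nu=\operatorname{Var}_{P^j(\cdot|x)}(v)$. Let $a=2b+4\nu/W$, so that $A=P^jv(x)-a$. Since $A>0$, we have $a\le1$ and $F\ge7/8$. Validity gives
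$$\mathbb E\xi\ge a-b,\qquad\mathbb E\xi^2\le2\,\mathbb E\big(v(s_{h+1})-P^jv(x)\big)^2+2a^2\le2(\nu+b+a).$$
Therefore
$$\frac{8\,\mathbb E\xi^2}{7W}\le\frac47(a-2b)+\frac27(a+b)=\frac67(a-b)\le\mathbb E\xi .$$
Since $1/F=1-\xi/W+\xi^2/(W^2F)$, it follows that $\mathbb E[1/F]\le1$.

Within a phase, the product of the factors $1/F$ applied to $c$ is thus a nonnegative supermartingale. By Ville's inequality and a union bound over claims and phases, all these products stay below $3TNK/\delta$ with probability at least $1-\delta$. On this event, Lemma 8 gives
$$\prod_{\text{boosts}}(1+\beta(c))=NK\,W(c)\prod F^{-1}\le NK\cdot2HT\cdot\frac{3TNK}\delta=e^\iota .$$
Finally, $\log(1+\beta)\ge\beta/2$ on $[0,1]$. □

### A.2 Attainable goals are not abandoned

Let $b_h(x)$ be the smallest $b$ among the valid claims at stage $h$ that contain $x$, and let it be one if there are none. Then $b_h(x)\le2\Delta_h(x)+1/T$. Define the deterministic benchmark $V^\circ_{H+1}=0$,
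$$V_h^\circ(s)=\max_a\Big\{r_h(x)+\big(P_hV_{h+1}^\circ(x)-4Hb_h(x)\big)_+\Big\},$$
and write $V^\circ=V_1^\circ(s_1)$. Backward induction gives, for every $\pi$,
$$V^\circ\ge V^\pi-4H\,\mathbb E_\pi\sum_{h<H}b_h(x_h)\ge V^\pi-8\Gamma(\pi)-4H^2/T.\tag{9}$$
Put $g^\star=V^\circ-\varepsilon-9/T$.

**Lemma 10.** *On the event of Lemma 9, no phase with $g\le g^\star$ is abandoned.*

*Proof. A basis of claims.* In each library, choose an inclusion-minimal set of valid claims whose regions have the same union as all its valid claims. By minimality, each chosen region has a pair outside the others, so the chosen claims form a star. There are at most $K\mathfrak s$ of these basis claims in total. Whenever $b_h(x)<1$, fix a basis claim $c_h(x)$ that contains $x$ and has $b=b_h(x)$.

*Total variance.* Let $\mathbb E^\circ$ refer to target trajectories of a policy that attains the maxima defining $V_h^\circ$. Let $\zeta\le H$ be the first stage at which the positive part vanishes. For $h<\zeta$ we have $b_h(x_h)<1$, so $c_h(x_h)$ is defined.

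Put $v_h^\circ=V_h^\circ/H$ and $\sigma_h^2=\operatorname{Var}_{P_h(\cdot|x_h)}(v_{h+1}^\circ)$. Since $v_h^\circ(s_h)\le P_hv_{h+1}^\circ(x_h)+1/H\le1$,
$$\sigma_h^2\le P_h(v_{h+1}^\circ)^2(x_h)-v_h^\circ(s_h)^2+2/H .$$
Telescoping gives $\mathbb E^\circ\sum_{h<\zeta}\sigma_h^2\le3$.

*The critic at a regular boost.* Call a boost regular if, just before it, each basis claim satisfies $W_\ell(x)\ge8H$ throughout its region, where $\ell$ is its library. Consider the critic at that moment, and let $D_h=(v_h^\circ-v_h)_+$. We have $D_\zeta(s_\zeta)=0$ because $Q_h\ge r_h$.

For $h<\zeta$, let $\ell=(j,b)$ be the library of $c_h(x_h)$, and let $W=W_\ell(x_h)\ge8H$. The bid (2) is nondecreasing in $v\in[0,1]^{\mathcal S}$, since its partial derivatives are $P^j(s'|x_h)[1-8(v(s')-P^jv(x_h))/W]\ge0$. Let $f=v_{h+1}^\circ-D_{h+1}$, which satisfies $0\le f\le v_{h+1}$. Omitting the argument $x_h$, validity gives
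$$P^jf\ge P_hf-b,\qquad \operatorname{Var}_{P^j}(f)\le\operatorname{Var}_{P_h}(f)+b\le2\sigma_h^2+2P_hD_{h+1}+b .$$
Hence
$$A_\ell(x_h,v_{h+1})\ge A_\ell(x_h,f)\ge P_hv_{h+1}^\circ-4b-\Big(1+\frac8W\Big)P_hD_{h+1}-\frac{8\sigma_h^2}W .$$
The upper clip in (3) is inactive for the bids (2), and $8H/W\le\beta(c_h(x_h))+1/T$. It follows that
$$D_h(s_h)\le\Big(1+\frac1H\Big)P_hD_{h+1}(x_h)+\frac{\sigma_h^2}H\Big(\beta(c_h(x_h))+\frac1T\Big).$$
Unrolling this inequality and using $3e<9$ gives
$$V^\circ-V_1(s_1)\le e\,\mathbb E^\circ\sum_{h<\zeta}\sigma_h^2\,\beta(c_h(x_h))+9/T.\tag{10}$$

*Counting boosts.* At every boost, $V_1(s_1)<g\le g^\star$. At a regular boost, the first term on the right of (10) therefore exceeds $\varepsilon$. The measure $\mathbb E^\circ$, the variances, and the maps $c_h$ are fixed. By Lemma 9, this term sums over all boosts to at most $e\cdot3\cdot2\iota\le17\iota$. So there are at most $17\iota/\varepsilon$ regular boosts.

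At every other boost, some basis claim has $\beta(c)=1-1/T\ge1/2$. By Lemma 9 this happens at most $4K\mathfrak s\iota$ times. The phase thus has at most $\bar n$ boosts. □

### A.3 Proof of Theorem 1

Work on the event of Lemma 9. By Lemma 10, $u\ge g^\star$ at all times. Define the cost of a phase as $\sum_t(g^\star-R_t)$ over its episodes. By Lemma 8, a phase with $n$ episodes costs at most $B+n(g^\star-u+d)$. There are three cases.

- An abandoned phase has $u-d>g^\star$ and costs at most $B$.
- A completed phase with $u-g^\star\ge2d$ costs at most $B-nd\le-B$.
- Any other phase, including an interrupted last one, costs at most $B+nd\le3B+H\le4B$.

Call a completed phase *near* if $u-g^\star<2d$. A completed phase has $2B/d\le T$, and $B\ge H$, so completed phases use at most $K$ values of $d$. Between two completed phases with the same $d$, some phase with step $d/2$ is abandoned, which lowers $u$ by $d/2$. Since $u\ge g^\star$, each value of $d$ has at most four near phases.

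Charge each abandoned phase to a distinct completed phase. A near phase then costs at most $5B$, and every other completed phase costs at most zero. The total cost is at most $4K\cdot5B+4B\le24KB$. With (9),
$$\mathrm{Reg}_T(\pi)\le8T\Gamma(\pi)+4H^2+\varepsilon T+9+24KB .$$
Finally, $KB=O(H^2K^3\mathfrak s\iota/\varepsilon+H^2K^4\mathfrak s^2\iota)$, and substituting $\varepsilon$ gives (4). □

## B Region-Level Adaptation

### B.1 Two one-step inequalities

Fix a library $\mathcal C$, its weights, and a continuation $v$, which we omit from the notation.

**Lemma 11 (Total shortfall).** $\sum_{c\in\mathcal C}W(c)\beta(c)\le16K\mathfrak s(\mathcal C)$.

*Proof.* For each $c$ with $\beta(c)>0$, let $x_c$ attain the maximum defining $\beta(c)$. Let $y_c$ minimize (5) at $x_c$, and put $d_c=\min I_c(x_c)-y_c$. Since $y_c\le A(x_c)<\min I_c(x_c)$, we have $\beta(c)+1/T\le d_c\le1$ and
$$\sum_{c'\in\mathcal C}W(c')\operatorname{dist}(y_c,I_{c'}(x_c))^2=A(x_c)-y_c\le d_c.\tag{11}$$
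The term $c'=c$ shows that $W(c)d_c\le1$.

Fix $\epsilon\in\{2^{-1},\dots,2^{-K}\}$ and consider the claims with $d_c\in(\epsilon,2\epsilon]$. Keep each independently with probability $W(c)\epsilon/4$. By (11), the sum of $\operatorname{dist}(y_c,I_{c'}(x_c))^2$ over the kept $c'\ne c$ has mean at most $d_c^2/4$. It is therefore at most $d_c^2/2$ with probability at least $1/2$, independently of whether $c$ is kept.

The kept claims for which this happens form an $\epsilon$-star. Taking expectations gives $\sum W(c)\epsilon/8\le\mathfrak s(\mathcal C)$. Hence $\sum W(c)d_c\le16\mathfrak s(\mathcal C)$ at each of the $K$ scales. □

**Lemma 12 (Overbidding destroys weight).** *Suppose the library is tested with bid $A$ and outcome $Y=v(s_{h+1})$. Then*
$$\sum_c\frac{W(c)}{1+z_c/4}\le\sum_cW(c)-\frac{A-Y}8 .$$
*Moreover, $z_c$ has nonpositive conditional mean if $c$ is valid.*

*Proof.* Put $e_c=p_c-y$. Then $A=y+\sum_cW(c)e_c^2$, $z_c=e_c(e_c+y-Y)$, and $|z_c|\le|e_c|\le1$. The objective in (5) is convex and differentiable, with derivative $1-2\sum_cW(c)e_c$ at $y$. Optimality on $[0,1]$ gives $(1-2\sum_cW(c)e_c)(Y-y)\ge0$. Therefore
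$$2\sum_cW(c)z_c\ge2\sum_cW(c)e_c^2+y-Y=A-Y+\sum_cW(c)e_c^2 .$$
The first statement follows from this and $1/(1+z_c/4)\le1-z_c/4+e_c^2/12$.

If $c$ is valid, the conditional mean $\mu$ of $Y$ lies in $I_c(x_h)$. Since $p_c$ is the projection of $y$ onto that interval, $(p_c-y)(p_c-\mu)\le0$. □

### B.2 Proof of Theorem 3

If $2H\iota_i/(\tau_iT)>1$ for some $i$, the right side of (6) exceeds $HT$. So assume $\eta_i=2H\iota_i/(\tau_iT)$ for all $i$. Write $\mathfrak s_i=\mathfrak s(\mathcal C_i)$, and let a superscript $t$ denote the episode.

*The learner's side.* Let $\Phi_i^t$ be the total weight of library $i$, so that $\Phi_i^1=1$. Lemmas 11 and 12, together with $1/(1+z_c/4)\le4/3$, give
$$\Phi_i^{t+1}\le\Phi_i^t-\tfrac18\mathbf 1\{i\text{ is tested}\}(A-Y)+22\eta_iK\mathfrak s_i.\tag{12}$$
Weights are positive, so $A-Y$ sums over the tests of library $i$ to at most $8+176\eta_iK\mathfrak s_iT$. Each summand in (8) is at most $H(A-Y)$ for the library tested at that stage, and is nonpositive at stages with no library. Hence
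$$\sum_t\big(V_1^t(s_1)-R_t\big)\le\sum_i\Big(8H+\frac{352H^2K\mathfrak s_i\iota_i}{\tau_i}\Big)\le360H^2K\sum_i\frac{\mathfrak s_i\iota_i}{\tau_i}.\tag{13}$$

*Valid claims.* Since $A-Y\ge-1$, $\mathfrak s_i\le|\mathcal C_i|$, and $K\le T$, inequality (12) also gives $\Phi_i^{T+1}\le24|\mathcal C_i|T^2$. For a valid $c\in\mathcal C_i$, Lemma 12 shows that $\prod_t(1+z_c^t/4)$ is a nonnegative supermartingale. With probability at least $1-\delta$, it is at most $\kappa|\mathcal C_i|/\delta$ for all such $i$ and $c$. On this event,
$$\prod_t(1+\eta_i\beta^t(c))=|\mathcal C_i|\,W^{T+1}(c)\prod_t(1+z_c^t/4)\le e^{\iota_i},$$
and so $\sum_t\beta^t(c)\le2\iota_i/\eta_i=\tau_iT/H$.

*The comparator's side.* Since $V_h^t(s)\ge Q_h^t(s,a)$, telescoping along $\pi$ gives
$$V^\pi-V_1^t(s_1)\le\mathbb E_\pi\sum_{h<H}\big(r_h+P_hV_{h+1}^t-Q_h^t\big)(x_h).$$
The summand at $x$ is at most $H$, and it is nonpositive if the upper clip in (3) is active. Otherwise, for each valid $c\in\mathcal C_i$ at stage $h$, it is at most
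$$H\big(P_hv_{h+1}^t(x)-A_i^t(x,v^t_{h+1})\big)\le H\big(w_c(x)+\beta^t(c)+1/T\big).$$
The last expression is nonnegative, so it bounds the summand in both cases. For each fixed $x$, summing over $t$ and choosing the best $c$ gives at most $Tm_h(x)+H$. Sum over $h$, take expectations, and add (13). □

### B.3 Proofs of Lemma 2 and Corollary 4

*Proof of Lemma 2.* Consider a star in a source library. The condition $d_k>0$ forces $x_k$ into the region of $c_k$. If $x_k$ were also in the region of some other $c_l$, the two intervals would coincide, contributing $d_k^2>d_k^2/2$. So the regions form a star in the sense of Definition 2.

For the second statement, recall the eluder dimension at scale $\alpha$. It is the length of the longest sequence such that, for some $\alpha'\ge\alpha$, each point has two functions that differ by more than $\alpha'$ there and whose squared differences on the earlier points sum to at most $\alpha'^2$.

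Take an $\epsilon$-star of size $m$. Let $f_l$ be the function $x\mapsto M_lv(x)$ of claim $c_l$, and set $E_{kl}=f_l(x_k)-y_k$. Then $E_{kk}>\epsilon$, and the off-diagonal squares in each row sum to at most $2\epsilon^2$. So at least $m/2$ columns have off-diagonal squares summing to at most $4\epsilon^2$.

Fix one such column $o$. Discard it, along with the at most 16 other indices $k$ with $|E_{ko}|\ge\epsilon/2$. This leaves a set $U$ of at least $m/2-17$ of these columns, and for each $k\in U$,
$$(f_k-f_o)(x_k)>\epsilon/2,\qquad\sum_{l\in U\setminus\{k\}}(f_k-f_o)(x_l)^2\le16\epsilon^2 .$$
Keep each index in $U$ independently with probability $1/128$. The sum restricted to kept indices is at most $\epsilon^2/4$ with probability at least $1/2$. Thus some outcome has at least $|U|/256$ kept indices with this property. They form an eluder sequence with $\alpha'=\epsilon/2\ge1/(4T)$, so $m\le512d_E+34$. □

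*Proof of Corollary 4.* If $T\le H\mathfrak s$, then $HT\le\sqrt{H^3\mathfrak sT}$ and there is nothing to prove. Otherwise, use the classes $\mathcal M_i$ with tolls $\tau_i$, and all source libraries with toll $\tau_0=\sqrt{H\mathfrak s/T}$.

At a pair $x\in X_i$, the target kernel gives a valid claim of width zero. If $\Delta_h(x)\le1/2$, there is also a valid source claim of width at most $4\Delta_h(x)+2/T$. Together with $m_h\le H$, this gives
$$m_h(x)\le\min\{4H\,\mathit{shift}_i,\ \tau_i\}+\tau_0+2H/T .$$
If $\mathcal M_i$ misses the target, the same holds without $\tau_i$. By Lemma 2, the star numbers of the source libraries sum to at most $K\mathfrak s$. Theorem 3 now gives (7), because $TH\tau_0=H^2\mathfrak s/\tau_0=\sqrt{H^3\mathfrak sT}\ge H^2$. □

## C Lower Bounds

*Proof of Theorem 5.* Fix $(j,k)$ and let $n$ count the episodes that play $x_{j,k}$ in the waiting state at stage $h_j$. In $M_{j,k}$, every other episode has expected regret at least $L\epsilon_j=8\tau_j$. The hypothesis gives $\mathbb E_{j,k}[T-n]\le T/8$, and hence $\mathbb P_{j,k}(n\ge T/2)\ge3/4$.

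If $\mathbb P_0(n\ge T/2)\ge1/4$, then $\mathbb E_0n\ge T/8$. Otherwise, the two laws of the interaction are at total variation distance at least $1/2$. Pinsker's inequality, the chain rule, and $\epsilon_j\le1/4$ then give
$$\tfrac12\le\mathrm{KL}(\mathbb P_0\|\mathbb P_{j,k})=\mathbb E_0[n]\cdot2\epsilon_j\log\frac{1+2\epsilon_j}{1-2\epsilon_j}\le16\epsilon_j^2\,\mathbb E_0[n].$$
In $M_0$, each play of $x_{j,k}$ costs $8\tau_j$. This action therefore contributes at least
$$8\tau_j\min\Big\{\frac T8,\ \frac1{32\epsilon_j^2}\Big\}=\min\Big\{T\tau_j,\ \frac{L^2}{256\tau_j}\Big\}.$$
An episode plays at most one star action from the waiting state, so the contributions add. □

*Proof of Corollary 6.* For (i), let $\mathfrak s'=\sum_j\mathfrak s(\mathcal G_j)$ and set every $\tau_j$ to $\tau=\frac L{32}\min\{1,\sqrt{\mathfrak s'/T}\}$. Either some $M_{j,k}$ has expected regret above $T\tau$, or Theorem 5 gives expected regret at least $\mathfrak s'\min\{T\tau,L^2/(256\tau)\}\ge T\tau$ on $M_0$.

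For (ii), the expected regret on $M_{j,k}$ is at most $2T\tau_j$. Theorem 5 gives
$$B_0\ge\sum_j\mathfrak s(\mathcal G_j)\min\Big\{2T\tau_j,\ \frac{L^2}{512\tau_j}\Big\}.$$
Since $B_0<2T\tau_j$ for every $j$, each minimum equals its second entry. □
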